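\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{The Optimal Regret Trade-off for Linear Contextual Bandits\\ Under Omniscient Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Hsieh and Sharpnack studied linear contextual bandits under an omniscient attacker, who knows the reward noise and the player's decision and spends a budget $C$ on altering context and rewards. They asked how $C$ and the horizon $T$ must interact in the regret. Later work made $C$ additive for attacks on rewards. We show that for attacks on context the interaction is multiplicative, and we determine it. Let $\kappa=\min\{K,d\}\log(2+K/d)$, where $K$ is the number of arms and $d$ is the dimension. Any algorithm with worst-case regret $\rho$ in the absence of attacks can be forced to suffer regret $\Omega(\min\{T,\rho+\kappa CT/\rho\})$, even if its Bernoulli rewards are never altered. Conversely, for every $\rho\ge\sqrt{\min\{K,d\}\,dT}$, we attain this bound for all $C$ at once, up to factors of $\log T$. Hence, for fixed $d$ and $K$, the optimal regret is of order $\sqrt{CT}$ if the budget is known. It is of order $C\sqrt T$ if the budget is unknown and the algorithm must keep regret $\sqrt T$ without attacks. We also show that LinUCB suffers linear regret under a budget of $O(\log T)$, however much its exploration parameter is enlarged.
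\end{abstract}

\section{INTRODUCTION}

In a stochastic linear contextual bandit, a player repeatedly sees the $d$-dimensional features of $K$ arms, pulls one arm, and receives a noisy reward whose mean is linear in its features. In recommendation and advertising the features often come from outside parties, so they can be manipulated just as the rewards can \citep{garcelon2020}.

\citet{ding2022} introduced the problem of defending against such attacks on context under a total budget $C$. Their attacker is omniscient. It may know the model, the algorithm, the random noise of the current round and the arm that will be pulled. They gave regret bounds of order $C\sqrt T$ for a known budget and $CT^{3/4}$ for an unknown budget. They left two questions open. What is the optimal balance between $C$ and $T$ in a lower bound? Which algorithm attains it?

For attacks on rewards, the product of $C$ and a power of $T$ turned out to be unnecessary: \citet{he2022} obtain regret $\tilde O(d\sqrt T+dC)$. If an attack on context is chosen \emph{without} seeing the current noise, it is just an attack on the rewards of the observed features, and the same bound applies.

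An attacker that does see the noise has another option. A very small change of context can change which arm is pulled. By making this change only for some values of the noise, the attacker biases the sample that the player collects, although every reward in it is genuine. This is the bandit counterpart of perturbing an input after seeing its label. We show that this selection bias changes the optimal regret polynomially, and we answer both questions for the omniscient attacker. Our contributions are as follows.

\begin{enumerate}
\item We prove that an algorithm with worst-case regret $\rho$ without attacks has regret $\Omega(\min\{T,\kappa CT/\rho\})$ under attacks on context alone (Theorem \ref{lower}). The attack is constructed by optimal transport.
\item We propose MarginBandit, which weights each observation by the margin of the decision that produced it. It runs in polynomial time, is not told $C$, and matches the lower bound for $K\ge d$ and $\rho\ge d\sqrt T$ under joint attacks on context and rewards. For $\rho\ge d^2\sqrt T$ and true contexts fixed in advance, it even withstands an attacker that knows all future noise and random bits (Theorem \ref{upper}).
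\item A second algorithm matches the lower bound for $K\le d$ and handles any finite class of Lipschitz reward functions (Theorem \ref{general}). Together these results give the optimal trade-off for every number of arms (Theorem \ref{final}).
\end{enumerate}

\textbf{Notations:} We write $\|x\|$ for the Euclidean norm, $\|x\|_V=\sqrt{x^TVx}$, $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The vectors $e_i$ are the standard basis, and $\clip_{[a,b]}(u)$ is the point of $[a,b]$ nearest to $u$. We assume $d,K\ge2$ and $T\ge\max\{d,3\}$, and set
\[
\kappa=\min\{K,d\}\log(2+K/d).
\]
The symbols $O$ and $\Omega$ hide universal constants. In our results, $\tilde O$ and $\tilde\Theta$ also hide powers of $\log T$, but never of $\log K$.

\section{RELATED WORK}

Corrupted rewards in multi-armed bandits were studied by \citet{lykouris2018} and \citet{gupta2019}. For linear bandits, \citet{bogunovic2021} prove an $\Omega(dC)$ lower bound, and the CW-OFUL algorithm of \citet{he2022} matches it for changing contexts. For an unknown budget, \citet{he2022} find a threshold. For $\rho\ge d\sqrt T$, regret $\tilde O(\rho)$ can be kept for all $C\le\rho/d$, while a budget of order $\rho/d$ forces linear regret on any algorithm with regret $\rho$ without attacks. \citet{wei2022} and \citet{liu2024} treat attackers that pay before the arm is drawn, and \citet{di2026} obtain the optimal additive bound for adversarial rewards. None of these works allows the pulled arm to depend on the current noise. Our lower bound follows their plan of hiding a rarely explored direction. The new step is to hide it at a much smaller cost.

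Attacks on context were designed by \citet{garcelon2020} and \citet{telikani2026}. The closest defense is that of \citet{ding2022}. Their confidence bound applies the self-normalized inequality of \citet{abbasi2011} to the attacked features. This is valid when the attack on context does not depend on the current noise, and Proposition \ref{linucb} shows that the conclusion can fail otherwise. Offline, perturbations of covariates that depend on the labels are a form of Wasserstein corruption \citep{zhu2022}. That setting has no exploration and hence no trade-off of our kind. Table \ref{compare} compares the guarantees.

Our algorithms use several known devices. Layers of increasing accuracy come from \citet{auer2002} and \citet{chu2011}, and layers with different tolerances from \citet{lykouris2018}. We take uncertainty weights from \citet{he2022}, exponential perturbations from \citet{kalai2005}, and rare updates from \citet{abbasi2011}. The second algorithm uses online regression, as in \citet{foster2020}. Our addition is the margin weight, which makes the update Lipschitz in the context for every fixed outcome of the random bits.

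\begin{table}[t]
\centering\small
\caption{Regret bounds for $K\ge d$, up to factors of $\log T$. Here $\rho\ge d\sqrt T$ is the regret without attacks. ``Noise-blind'' means that the attack on context does not depend on the current noise.}
\label{compare}
\begin{tabular}{llll}
\toprule
Algorithm & Attack on context & Budget & Regret\\
\midrule
Enlarged LinUCB \citep{ding2022} & noise-blind & known & $d(1+C)\sqrt T$\\
RobustBandit \citep{ding2022} & noise-blind & unknown & $\sqrt d(1+C)T^{3/4}+d^{3/2}CT^{1/4}$\\
CW-OFUL \citep{he2022} & noise-blind & $C\le\rho/d$ & $\rho$\\
\textbf{MarginBandit (this work)} & omniscient & unknown & $\min\{T,\rho+\kappa CT/\rho\}$\\
\textbf{Lower bound (this work)} & omniscient & any & $\min\{T,\rho+\kappa CT/\rho\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{PROBLEM SETTING}

The unknown parameter satisfies $\|\theta\|\le1$. At round $t\in[T]$ the environment chooses a true context $\cA_t=(x_{t,a})_{a\in[K]}$ with $\|x_{t,a}\|\le1$, possibly depending on the past. Let $\cH_t$ be the $\sigma$-algebra generated by the past and $\cA_t$, and let $\E_t=\E[\,\cdot\mid\cH_t]$. The environment then draws rewards
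\[
Y_{t,a}=x_{t,a}^T\theta+\epsilon_{t,a}\in[0,1],\qquad \E_t\,\epsilon_{t,a}=0 .
\]
The player draws its random bits $\xi_t$, which we call coins, independently of $\cH_t$ and of these rewards.

\textbf{Attack context.} The attacker sees $\theta$, $\cH_t$, all $Y_{t,a}$ and $\xi_t$. It shows the player a context $\tilde\cA_t=(\tilde x_{t,a})_{a\in[K]}$ with $\|\tilde x_{t,a}\|\le1$, and pays $\sum_a\|\tilde x_{t,a}-x_{t,a}\|$. The player pulls an arm $a_t$ determined by $\tilde\cA_t$, $\xi_t$ and its earlier observations and coins. We write $\tilde X_t=\tilde x_{t,a_t}$.

\textbf{Attack rewards.} The attacker then shows a reward $\tilde Y_t\in[0,1]$ and pays $|\tilde Y_t-Y_{t,a_t}|$.

The total payment is at most $C$. Our upper bounds use only the weaker condition
\[
\sum_{t=1}^Tc_t\le C,\qquad c_t:=\max_a\|\tilde x_{t,a}-x_{t,a}\|+|\tilde Y_t-Y_{t,a_t}| .
\]
The regret is $R(T)=\sum_{t}(\max_ax_{t,a}^T\theta-x_{t,a_t}^T\theta)$. For a given algorithm, $\cR(C)$ denotes the supremum of $\E R(T)$ over all environments and all attackers with budget $C$. Thus $\cR(0)$ is the worst-case regret without attacks, and $\cR(0)\le\cR(C)\le T$.

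We call the attacker above \emph{omniscient}, and we also consider two variants. A \emph{coin-blind} attacker alters only the context, and sees the rewards but not $\xi_t$. A \emph{clairvoyant} attacker sees the rewards and coins of all $T$ rounds at the start. In that variant the true contexts are fixed in advance and the rewards are independent across rounds.

Our noise model contains Bernoulli rewards, such as clicks, and it contains the case of one additive noise $\epsilon_{t,a}=\epsilon_t$ shared by all arms. The upper bounds cover both. Proposition \ref{linucb} uses shared noise. Theorem \ref{lower} uses independent Bernoulli rewards, and we do not claim it for shared additive noise.

\section{LOWER BOUNDS UNDER OMNISCIENT ATTACKS}

We first show that more exploration does not remove selection bias. Let $\hat\theta_t$ and $\tilde V_t$ be the ridge estimator and the regularized design matrix of the observed data, with any regularization $\lambda>0$. LinUCB pulls
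\begin{equation}\label{policy}
a_t\in\argmax_a\ \tilde x_{t,a}^T\hat\theta_t+\alpha_t\|\tilde x_{t,a}\|_{\tilde V_t^{-1}} .
\end{equation}

\begin{prop}\label{linucb}
There is an instance with $d=K=2$, fixed features and shared noise $\epsilon_t=\pm1/4$ with the following property. For any exploration parameters $\alpha_t>0$ determined by the past, an attack on context with budget $O(\log T)$ makes policy \eqref{policy} suffer $R(T)\ge\lfloor T/2\rfloor/8$ with probability at least $1/2$.
\end{prop}

We now turn to arbitrary algorithms. Fix $\eta\in(0,1/4]$ and let
\[
J=\min\{K,d\}-1,\qquad K_0=\lfloor (K-1)/J\rfloor,\qquad H=1+\lfloor\log_2K_0\rfloor .
\]
There are $J$ groups of $K_0$ \emph{risky} arms. The remaining arms, at least one, are \emph{safe}. In each round every risky arm $i$ independently draws a level $m_i\in\{0,\dots,H\}$ with $\Prob(m_i\ge n)=2^{-n}$ for $0\le n\le H$. Put $z_i=(m_i-\E m_i)/H\in[-1,1]$. The features are
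\[
x_i=\tfrac34e_1+\tfrac32\eta z_i\,e_{j+1}\quad\text{(arm $i$ in group $j$)},\qquad
x_a=\left(\tfrac34+\tfrac38\eta\right)e_1\quad\text{(safe arm $a$)}.
\]
Given the levels, the rewards are independent Bernoulli variables. Under $\theta^0=\frac23e_1$, safe arms have mean $\frac12+\frac\eta4$ and risky arms have mean $\frac12$. Under $\theta^j=\frac23(e_1+e_{j+1})$, arm $i$ of group $j$ has mean $\frac12+\eta z_i$ instead. All these vectors lie in the unit ball.

The next lemma says that $\theta^j$ can be made to look exactly like $\theta^0$, whatever rule the player uses. The price is proportional to the probability that group $j$ is pulled.

\begin{lem}\label{transport}
Let $G$ be group $j$. Let $P_0$ and $P_1$ be the laws of the level and reward vectors $(m,Y)$ in one round under $\theta^0$ and $\theta^j$. Let $\pi$ be any map from level vectors to arms. There is a randomized map from $(m,Y)\sim P_1$ to a level vector $\tilde m$ such that $(\tilde m,Y_{\pi(\tilde m)})$ has the law of $(m,Y_{\pi(m)})$ under $P_0$, and
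\[
\E\|\tilde m-m\|_1\le24\,\eta\,P_0(\pi(m)\in G).
\]
\end{lem}

Moving one level costs $3\eta/(2H)$. So the attacker pays only $O(\eta^2/H)$ per pull to hide an advantage of order $\eta$, whereas an attack on rewards would pay order $\eta$. A player with regret $\rho$ under $\theta^0$ pulls some group only $O(\rho/(J\eta))$ times. A budget $C$ therefore hides an advantage of order $JHC/\rho$ for the whole game.

\begin{thm}\label{lower}
For every algorithm and every $C>0$,
\[
\cR(C)\ge2^{-18}\min\left\{T,\ \frac{\kappa\,C\,T}{\cR(0)}\right\}.
\]
This holds with i.i.d.\ true contexts and an attacker that never alters a reward. Moreover, a coin-blind attacker can force expected regret at least $2^{-7}\min\{T,\sqrt{CT}\}$.
\end{thm}

\section{PROPOSED ALGORITHM - MarginBandit}

\subsection{Linear contextual bandit under unknown omniscient attacks}

Randomizing the decision is not enough when the attacker sees the coins, because some rounds will fall close to a decision boundary. Our remedy is to let the weight of an observation decrease to zero near the boundary. A decision that is cheap to change then has little influence on the estimator.

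The algorithm takes a target regret $\rho<T$ and uses layers $\ell\in[L]$, with
\[
L=\lceil\log_4(T/\rho)\rceil,\quad \Delta_\ell=4^{-\ell},\quad \lambda_\ell=\frac{\rho\Delta_\ell}{d},\quad \Lambda=\log(2KLT^2),\quad \tau_\ell=\frac{\Delta_\ell}{\Lambda}.
\]
We use the formula for $\Delta_\ell$ for all $\ell\ge0$. Note that $\rho/(4T)\le\Delta_L\le\rho/T$.

\textbf{Scores.} Layer $\ell$ keeps regression statistics $(V_\ell,y_\ell)$ and a snapshot $(\bar V_\ell,\bar\theta_\ell)$ that is updated rarely. Define the width $b_\ell(x)=4\|x\|_{\bar V_\ell^{-1}}$ and the optimistic scores $S_0\equiv1$,
\[
S_\ell(x)=\clip_{[S_{\ell-1}(x)-2\Delta_{\ell-1},\ S_{\ell-1}(x)]}\big(x^T\bar\theta_\ell+b_\ell(x)\big).
\]
Clipping limits the harm done by a fine layer that the attacker has taken over.

\textbf{Decisions.} The coins of a round are independent standard exponential variables $\xi_{\ell,a}$, for $\ell\in[L]$ and $0\le a\le K$. Given a context $\cA=(x_a)$, layer $\ell$ compares the $K$ arms with an option $0$, which means ``pass'':
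\begin{align*}
Q_{\ell,a}(\cA)&=S_{\ell-1}(x_a)+20\min\{b_\ell(x_a),\Delta_\ell\}+\tau_\ell\xi_{\ell,a},\qquad a\in[K],\\
Q_{\ell,0}(\cA)&=\max_aS_{\ell-1}(x_a)+2\Delta_\ell+\tau_\ell\xi_{\ell,0}.
\end{align*}
The first layer at which an arm has the largest value pulls that arm. Ties are broken by any fixed rule.

\textbf{Margin weights.} Let $g_{\ell,a}=Q_{\ell,a}-\max_{a'\ne a}Q_{\ell,a'}$, where $a$ and $a'$ range over $0,\dots,K$. For $a\in[K]$, the margin and the weight of the decision ``layer $\ell$ pulls arm $a$'' are
\[
M_{\ell,a}(\cA)=\min\{g_{1,0},\dots,g_{\ell-1,0},g_{\ell,a}\},\qquad
w_{\ell,a}(\cA)=\clip_{[0,1]}\big(M_{\ell,a}(\cA)/\tau_\ell\big).
\]
Only the decision actually taken on $\cA$ can have positive weight. Algorithm \ref{margin} gives the details. It uses $O(KLd^2+d^3)$ arithmetic operations per round.

\begin{algorithm}[t]
\caption{MarginBandit}\label{margin}
\textbf{Input}: $T$, target regret $\rho$.
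\begin{algorithmic}[1]
\STATE For each $\ell\in[L]$, set $V_\ell=\bar V_\ell=2I_d$ and $y_\ell=\bar\theta_\ell=0$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Draw the coins and observe $\tilde\cA_t$.
\STATE Let $\ell_t$ be the first layer that does not pass on $\tilde\cA_t$, or $L+1$ if all layers pass.
\IF{$\ell_t=L+1$}
\STATE Pull $a_t\in\argmax_aS_L(\tilde x_{t,a})$ and discard the reward.
\ELSE
\STATE With $\ell=\ell_t$, pull the arm $a_t$ that maximizes $Q_{\ell,a}(\tilde\cA_t)$ and observe $\tilde Y_t$.
\STATE Set $\omega_t=w_{\ell,a_t}(\tilde\cA_t)\min\{1,\Delta_\ell/b_\ell(\tilde X_t)\}$.
\STATE Update $V_\ell\gets V_\ell+\lambda_\ell^{-1}\omega_t\tilde X_t\tilde X_t^T$ and $y_\ell\gets y_\ell+\lambda_\ell^{-1}\omega_t\tilde X_t\tilde Y_t$.
\STATE If $\det V_\ell$ has at least doubled since the last snapshot, set $\bar V_\ell\gets V_\ell-\frac12I_d$ and $\bar\theta_\ell\gets V_\ell^{-1}y_\ell$, with all entries rounded to the nearest multiple of $T^{-2}$.
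\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}

Throughout this subsection $A$ is a sufficiently large universal constant, and $\rho<T$ satisfies
\begin{equation}\label{cond}
\rho\ge A\,d\sqrt{T\log T}\ \ \text{(omniscient attacker)},\qquad
\rho\ge A\,d^2\sqrt{T\log^3T}\ \ \text{(clairvoyant attacker)}.
\end{equation}
We call layer $\ell$ \emph{valid} in a round if its snapshot at the start of that round satisfies $\|\bar\theta_\ell-\theta\|_{\bar V_\ell}\le4$.

The analysis compares the actual weights with those that the same snapshots and coins would give on the true context. The latter do not depend on the current noise, so martingale bounds apply to them. The first lemma bounds the difference.

\begin{lem}\label{stable}
If layers $1,\dots,\ell$ are valid in round $t$, then for every outcome of the coins,
\[
\max_a|M_{\ell,a}(\tilde\cA_t)-M_{\ell,a}(\cA_t)|\le178\,c_t,\qquad
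\sum_a|w_{\ell,a}(\tilde\cA_t)-w_{\ell,a}(\cA_t)|\le356\,c_t/\tau_\ell .
\]
\end{lem}

It follows that layer $\ell$ tolerates a budget of order $\lambda_\ell/\Lambda$.

\begin{lem}\label{valid}
With probability at least $1-2/T$, all coins are at most $\Lambda$, and every layer $\ell$ with $\lambda_\ell\ge300\Lambda C$ is valid in all rounds and satisfies $|\{t:\ell_t=\ell\}|=O(\rho\log T/\Delta_\ell)$.
\end{lem}

The valid layers control the regret, whatever the finer layers do.

\begin{lem}\label{gap}
Suppose that in round $t$ all coins are at most $\Lambda$ and layers $1,\dots,j$ are valid, where $0\le j<\ell_t$. Then the regret of that round is at most $10\Delta_j+2c_t$.
\end{lem}

\begin{thm}\label{upper}
Under condition \eqref{cond}, for every $C\ge0$, Algorithm \ref{margin} satisfies with probability at least $1-2/T$
\[
R(T)=O\left(\rho\log^2T+\frac{d\,C\,T\log(KT)}{\rho}\right).
\]
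\end{thm}

\begin{proof}
Let $k$ be the number of layers with $\lambda_\ell\ge300\Lambda C$. These are the layers $1,\dots,k$. On the event of Lemma \ref{valid}, apply Lemma \ref{gap} with $j=\min\{k,\ell_t-1\}$ to get
\[
R(T)\le\underbrace{\sum_{\ell=1}^k10\Delta_{\ell-1}\,|\{t:\ell_t=\ell\}|}_{\text{Quantity (A)}}+\underbrace{10\Delta_kT}_{\text{Quantity (B)}}+\,2C .
\]
By Lemma \ref{valid}, Quantity (A) is $O(\rho\log^2T)$. If $k=L$, Quantity (B) is at most $10\rho$. Otherwise $\lambda_{k+1}<300\Lambda C$, so $\Delta_k<1200\,d\Lambda C/\rho$ and Quantity (B) is $O(d\Lambda CT/\rho)$. Finally, $\Lambda=O(\log(KT))$ and $C\le CT/\rho$.
\end{proof}

\subsection{Few arms and general reward functions}

When $K<d$, the lower bound has $K$ in place of $d$. We match it with a second algorithm that does not use linearity. Let $\cF$ be a finite class of $1$-Lipschitz functions from the unit ball to $[0,1]$. Assume that some $f^*\in\cF$ satisfies $|\E_tY_{t,a}-f^*(x_{t,a})|\le1/T$ for all $t$ and $a$. Regret is measured with the means $\E_tY_{t,a}$.

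We keep $L$ and $\Delta_\ell$, and redefine the scores and weights. Layer $\ell$ holds a distribution $p_\ell$ on $\cF$. Starting from $S_0\equiv0$, let
\begin{align*}
f_\ell(x)&=\clip_{[S_{\ell-1}(x)-\Delta_{\ell-1},\,S_{\ell-1}(x)+\Delta_{\ell-1}]}(f(x)),& S_\ell(x)&=\sum_{f\in\cF}p_\ell(f)f_\ell(x),\\
\gamma_a(\cA)&=\max_{a'}S_L(x_{a'})-S_L(x_a),& w_{\ell,a}(\cA)&=\clip_{[0,1]}\Big(2-\frac{\gamma_a(\cA)}{10\Delta_\ell}\Big).
\end{align*}
Put $q_\ell=\rho/(6KT\Delta_\ell)$. Since $4^L\le4T/\rho$, we have $K\sum_\ell q_\ell\le8/9$.

\begin{algorithm}[h]
\caption{MarginBandit for a function class}\label{marginF}
\textbf{Input}: $T$, target regret $\rho$, class $\cF$.
\begin{algorithmic}[1]
\STATE Let each $p_\ell$ be uniform on $\cF$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Let $\xi_t$ equal each pair $(\ell,a)\in[L]\times[K]$ with probability $q_\ell$, and be blank otherwise. Observe $\tilde\cA_t$.
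\IF{$\xi_t=(\ell,a)$ and $w:=w_{\ell,a}(\tilde\cA_t)>0$}
\STATE Pull $a$, multiply each $p_\ell(f)$ by $\exp(-w(f_\ell(\tilde X_t)-\tilde Y_t)^2/2)$, and normalize $p_\ell$.
\ELSE
\STATE Pull $a_t\in\argmax_aS_L(\tilde x_{t,a})$ and discard the reward.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{general}
Let $\sqrt{KT\log(e|\cF|)}\le\rho<T$. For every $C\ge0$, Algorithm \ref{marginF} satisfies
\[
\E R(T)=O(\rho\log T+KCT/\rho)
\]
against an omniscient attacker. Against a coin-blind attacker it satisfies $\E R(T)=O(\rho\log T+\sqrt{KCT})$.
\end{thm}

\subsection{The optimal trade-off}

\begin{thm}\label{final}
Consider linear contextual bandits under omniscient attacks.
\begin{enumerate}
\item[(a)] Let $\sqrt{\min\{K,d\}\,dT}\le\rho\le T$. There is an algorithm, not told the budget, such that for all $C\ge0$
\[
\cR(C)=\tilde O\big(\min\{T,\ \rho+\kappa CT/\rho\}\big).
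\]
Every algorithm with $\cR(0)=\rho$ has $\cR(C)=\Omega(\min\{T,\rho+\kappa CT/\rho\})$ for all $C\ge0$.
\item[(b)] If a budget $C\ge d$ is known, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{\kappa CT}\})$.
\end{enumerate}
\end{thm}

\begin{proof}
Both lower bounds follow from Theorem \ref{lower} and $\cR(C)\ge\cR(0)$.

For the upper bound in (a), use the input $A\rho\sqrt{\log T}$. If this is at least $T$, the claim is trivial. If $K\ge d$, apply Theorem \ref{upper} and note that $d\log(KT)=d\log(K/d)+d\log(dT)=O(\kappa\log T)$. If $K<d$, apply Theorem \ref{general} to the functions $\clip_{[0,1]}(x^T\theta')$, where $\theta'$ ranges over a $(1/T)$-net of the unit ball of size at most $(3T)^d$. For (b), apply (a) with $\rho=2\sqrt{\kappa CT}$, unless this exceeds $T$ and the claim is trivial.
\end{proof}

\begin{remark}
Fix $d$ and $K$, require regret $\tilde O(\sqrt T)$ without attacks, and let $1\le C\le\sqrt T$. Under attacks on rewards, the regret can be kept at $\tilde O(\sqrt T)$ \citep{he2022}. Under attacks on context that see the noise, the optimal regret is $\tilde\Theta(\sqrt{CT})$. If they also see the coins, it is $\tilde\Theta(C\sqrt T)$. For $C=T^{1/4}$ these three rates are $T^{1/2}$, $T^{5/8}$ and $T^{3/4}$.
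\end{remark}

\begin{remark}
The dependence on $\log K$ is sharp, and unlike the regret without attacks, it does not stop growing at $\log K\approx d$. Already for $d=2$, any budget $C>0$ forces linear regret once $K\ge e^{T/C}$. So no sublinear guarantee against omniscient attacks on context can be uniform in the number of arms.
\end{remark}

\section{CONCLUSION and FUTURE WORK}

An attacker that sees the noise and the coins can bias the player's sample at a very small cost. As a result, the product of the regret without attacks and the regret under budget $C$ is at least of order $\kappa CT$, until the latter becomes linear. Weighting observations by their decision margins attains this bound for all budgets at once.

\paragraph{Future Work:} Theorem \ref{final} starts at $\rho=\sqrt{\min\{K,d\}dT}$, the better of the rates of \citet{abbasi2011} and \citet{foster2020}. Smaller regret without attacks is possible when $\log K$ is much smaller than $d$ \citep{chu2011,jin2026}. Theorem \ref{lower} holds in that range too, but we have not matched it there. Also, Algorithm \ref{marginF} takes time exponential in $d$ for linear rewards, and our polynomial-time bound has $d$ in place of $K$ when $K<d$. Finally, the optimal trade-off for shared additive noise remains open.

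\section{SUPPLEMENTARY MATERIAL}

\subsection{Proof of Proposition \ref{linucb}}
\begin{proof}
Let $x_{t,a}=e_a$ and $\theta=(9/16,7/16)$, and let the $\epsilon_t$ be independent and uniform on $\{\pm1/4\}$. The attacker will never alter the pulled arm. So if arm $a$ has been pulled $n_a$ times with total reward $\Sigma_a$, its index before the attack is
\[
U_a=\frac{\Sigma_a}{\lambda+n_a}+\frac{\alpha_t}{\sqrt{\lambda+n_a}}>0 .
\]
The index is positively homogeneous in the feature vector. Hence the attacker can force arm $a$ by shrinking the features of the other arm $a'$, at cost at most $(1-U_a/U_{a'})_++1/T$.

Split the rounds into consecutive pairs. Let $Z_i$ be the value of $\Sigma_1-\Sigma_2$ after $i$ pairs, and put $\operatorname{sgn}(0)=1$. In the first round of pair $i+1$, the attacker sees the noise and forces the arm for which this noise adds $-\operatorname{sgn}(Z_i)/4$ to $\Sigma_1-\Sigma_2$. In the second round it forces the other arm. Then
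\[
Z_{i+1}=Z_i+\tfrac18-\tfrac14\operatorname{sgn}(Z_i)\pm\tfrac14,
\]
where the last sign is independent and uniform. Thus $\E Z_{i+1}^2\le\E Z_i^2-\frac14\E|Z_i|+\frac14$. Summing gives $\sum_{i<n}\E|Z_i|\le n$ for every $n$.

During pair $i+1$ with $i\ge1$, both counts lie in $\{i,i+1\}$. Both totals are at least $3i/16$, and they differ by at most $|Z_i|+1$. Comparing the two terms of the indices separately gives $U_a/U_{a'}\ge1-O((1+|Z_i|)/i)$. So each dyadic range of $i$ costs $O(1)$ in expectation, and the expected total cost is at most $A'\log T$ for a universal constant $A'$.

Give the attacker the budget $2A'\log T$, and let it stop if the budget would be exceeded. By Markov's inequality it never stops with probability at least $1/2$. In that case arm $2$, whose gap is $1/8$, is pulled at least $\lfloor T/2\rfloor$ times.
\end{proof}

\subsection{Proof of Lemma \ref{transport}}
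\begin{proof}
Put $q=P_0(\pi(m)\in G)$. For a randomized map $\mathsf K$ from $(m,Y)\sim P_1$ to $\tilde m$, and a real function $\phi$ of a level vector and a bit, define
\[
F(\mathsf K,\phi)=\E\|\tilde m-m\|_1-\E\,\phi(\tilde m,Y_{\pi(\tilde m)})+\E_{P_0}\phi(m,Y_{\pi(m)}).
\]
We will show that $\min_{\mathsf K}F(\mathsf K,\phi)\le24\eta q$ for every $\phi$. The maps $\mathsf K$ form a compact convex set in finite dimension, and $F$ is affine in each argument. By the minimax theorem, one map $\mathsf K$ then satisfies $F(\mathsf K,\phi)\le24\eta q$ for all $\phi$. Scaling $\phi$ shows that the two laws in the lemma agree, and $\phi=0$ gives the bound on the cost.

\textbf{Interpolation}: Fix $\phi$. For $u\in[0,1]$, let $P_u$ be the law in which arm $i\in G$ has mean $\frac12+u\eta z_i$ and everything else is as under $P_0$. With $\max\emptyset=-\infty$, define
\begin{align*}
\psi_{u,a}(m,y)&=\max_{m':\,\pi(m')=a}\{\phi(m',y)-\|m'-m\|_1\}-24\eta(1-u)\one\{a\in G\},\\
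\Phi_u(m,Y)&=\max_a\psi_{u,a}(m,Y_a),\qquad \Psi(u)=\E_{P_u}\Phi_u .
\end{align*}
Then $\min_{\mathsf K}F(\mathsf K,\phi)=\E_{P_0}\phi(m,Y_{\pi(m)})-\Psi(1)$. Taking $m'=m$ gives $\Psi(0)\ge\E_{P_0}\phi(m,Y_{\pi(m)})-24\eta q$. So it suffices to prove that $\Psi$ is nondecreasing.

The function $\Psi$ is continuous and piecewise polynomial. Fix $u$ outside the finitely many breakpoints of the functions $u\mapsto\Phi_u(m,Y)$. Let $B_i$ be the event that $i$ is the unique maximizing arm in $\Phi_u$. Let
\[
D_i=\Phi_u|_{Y_i=1}-\Phi_u|_{Y_i=0},
\]
which is a function of $m$ and of the other rewards $Y_{-i}$. The events $B_i$ are disjoint. The derivative $\partial_u\Phi_u$ is nonnegative, and it equals $24\eta$ on $B_i$ for $i\in G$. Differentiating both the integrand and the product measure gives
\begin{equation}\label{deriv}
\Psi'(u)\ge\eta\sum_{i\in G}\Big(24P_u(B_i)+\E_{P_u}[z_iD_i]\Big).
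\end{equation}

\textbf{Summation by parts}: Condition on $(m_{-i},Y_{-i})$, which is independent of $m_i$. Write $D(n)$ for the value of $D_i$ at $m_i=n$. Since $\Phi_u$ is $1$-Lipschitz in $m$ for the $\ell_1$ norm,
\[
|D(n)-D(n-1)|\le2\big(\one\{D(n)\ne0\}+\one\{D(n-1)\ne0\}\big).
\]
Since $\E z_i=0$,
\[
\E[z_iD(m_i)]=\sum_{n=1}^H\big(D(n)-D(n-1)\big)\,\E[z_i\one\{m_i\ge n\}].
\]
The last expectation is at most $2^{-n}$ in absolute value. Also $2^{-n}=\Prob(m_i=n-1)\le2\Prob(m_i=n)$. Averaging over the conditioning, we obtain
\[
|\E_{P_u}[z_iD_i]|\le6P_u(D_i\ne0).
\]
If $D_i\ne0$, then at the value of $Y_i$ that makes $\Phi_u$ larger, arm $i$ is the unique maximizer. Given $(m,Y_{-i})$, each value of $Y_i$ has probability at least $1/4$. Hence $P_u(D_i\ne0)\le4P_u(B_i)$, and every term of \eqref{deriv} is nonnegative.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
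Take $\eta=\min\{1/4,\ JHC/(1728\,\cR(0))\}$, with $\eta=1/4$ if $\cR(0)=0$. Under $\theta^0$ without attacks, each pull of a risky arm costs $\eta/4$. So for some group $j$, the number $N$ of its pulls has expectation
\begin{equation}\label{rare}
\bar N\le\frac{4\cR(0)}{\eta J}.
\end{equation}

Now let the parameter be $\theta^j$, and first ignore the budget. In each round, the player's past and its current coins determine a map $\pi$ from level vectors to arms. The attacker applies Lemma \ref{transport} to this map and shows the features of $\tilde m$. By induction on $t$, the player's coins and observations have the same joint law as under $\theta^0$ without attacks. In particular $\E N=\bar N$. The expected total cost is at most
\[
\frac{3\eta}{2H}\cdot24\eta\bar N\le\frac{144\,\eta\,\cR(0)}{JH}\le\frac C{12}.
\]
So the event $\mathcal B$ that the total cost is at most $C$ has probability at least $11/12$. The actual attacker follows this strategy but stops for good when the budget would be exceeded. The two runs coincide on $\mathcal B$.

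Let $N^*$ count the rounds in which some arm of group $j$ has true level $H$. Since $K_0\ge2^{H-1}$, we have $\E N^*\ge(1-e^{-1/2})T\ge T/3$. Such an arm has $z_i=(H-1+2^{-H})/H\ge1/2$. So in these rounds, every pull outside group $j$ costs at least $\eta/4$. Therefore
\[
\cR(C)\ge\frac\eta4\,\E[(N^*-N)\one_{\mathcal B}]\ge\frac\eta4\Big(\frac T3-\frac T{12}-\bar N\Big).
\]
Also $\cR(C)\ge\cR(0)\ge\eta\bar N/4$ by \eqref{rare}. Adding the two bounds gives $\cR(C)\ge\eta T/32$.

It remains to compare $JH$ with $\kappa$. We have $J\ge\min\{K,d\}/2$, $H\ge\log_2(K_0+1)$ and $2+K/d\le K_0+3\le(K_0+1)^2$. Thus $JH\ge\kappa/4$. The first claim follows because $32\cdot1728\cdot4<2^{18}$.

\textbf{Coin-blind attacker}: Use one risky arm with $H=1$, and make all other arms safe. Under $\theta^1$ its level $m$ and reward $Y$ satisfy $\Prob(m=Y=y)=(1+\eta)/4$ for $y\in\{0,1\}$. Whenever $m=Y$, the attacker flips the level with probability $\eta/(1+\eta)$. The displayed level and the reward are then independent uniform bits, as under $\theta^0$. The expected cost per round is $3\eta^2/4$. For $\eta=\min\{1/4,\sqrt{C/(9T)}\}$, the expected total cost is at most $C/12$. The argument above shows that the regret is at least $\eta T/32$, either under this attack or under $\theta^0$ without attacks.
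\end{proof}

\subsection{Proof of Lemma \ref{stable}}

We first record some properties of the snapshots. By \eqref{cond}, $\lambda_\ell\ge\lambda_L\ge\rho^2/(4dT)\ge1$. Hence $2I_d\preceq V_\ell\preceq(T+2)I_d$, and $\log\det V_\ell$ grows by at most $d\log(1+T)$ in total.

When a snapshot is taken, rounding changes the matrix by at most $1/2$ in operator norm. So at that moment $V_\ell/2\preceq V_\ell-I_d\preceq\bar V_\ell\preceq V_\ell$. Rounding changes the vector by at most $1$ in the norm $\|\cdot\|_{V_\ell}$. Until the next snapshot, $V_\ell$ increases but its determinant does not double, so it stays below twice its value at the snapshot. Therefore, at the start of every round,
\begin{equation}\label{snap}
I_d\preceq\bar V_\ell\preceq V_\ell\preceq4\bar V_\ell .
\end{equation}

\begin{proof}
By \eqref{snap}, every width $b_j$ is $4$-Lipschitz, and a valid layer has $\|\bar\theta_j\|\le5$. Minima and maxima preserve Lipschitz constants, so $S_0,\dots,S_\ell$ are $9$-Lipschitz. For $j\le\ell$, the attack therefore changes each $Q_{j,a}$ by at most $(9+80)c_t$. So it changes each $g_{j,a}$ and each $M_{\ell,a}$ by at most $178c_t$, and each weight $w_{\ell,a}$ by at most $178c_t/\tau_\ell$. For each of the two contexts, at most one arm has nonzero weight. This gives the second bound.
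\end{proof}

\subsection{Proof of Lemma \ref{valid}}

Write $S_j^*=\max_aS_j(\tilde x_{t,a})$. If all coins are at most $\Lambda$, then $0\le\tau_\ell\xi_{\ell,a}\le\Delta_\ell$. Comparing $Q_{\ell,a}$ with $Q_{\ell,0}$ then gives two facts for $\ell\in[L]$, used here and in the next proof:
\begin{align}
\ell_t=\ell\quad&\Longrightarrow\quad b_\ell(\tilde X_t)\ge\Delta_\ell/20\ \text{ and }\ S_{\ell-1}(\tilde X_t)\ge S^*_{\ell-1}-19\Delta_\ell,\label{stop}\\
\ell_t>\ell\ \text{ and }\ b_\ell(\tilde x_{t,a})\ge\Delta_\ell\quad&\Longrightarrow\quad S_{\ell-1}(\tilde x_{t,a})\le S^*_{\ell-1}-17\Delta_\ell.\label{pass}
\end{align}

\begin{proof}
Fix a layer $\ell$. Using the snapshots and coins of round $s$, define $\Pi_s(x)=x\min\{1,\Delta_\ell/b_\ell(x)\}$, with $\Pi_s(0)=0$, and
\[
h_{s,a}(v)=w_{\ell,a}(\cA_s)\,v^T\Pi_s(x_{s,a}),\qquad
W_s=\sum_aw_{\ell,a}(\cA_s),\qquad
\chi_s=\one\Big\{\max_aM_{\ell,a}(\cA_s)\ge-\tau_\ell\Big\}.
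\]
These quantities use the true context. Define $\tilde h_{s,a}(v)$ and $\tilde W_s$ in the same way from $\tilde\cA_s$.

\textbf{Concentration}: By a union bound, some coin exceeds $\Lambda$ with probability at most $1/T$. We claim that with probability at least $1-1/T$, for all layers, all $t\le T$ and all $\|v\|\le1$,
\begin{align}
\sum_{s\le t}\sum_ah_{s,a}(v)\epsilon_{s,a}&\le\frac18\sum_{s\le t}\sum_ah_{s,a}(v)^2+\lambda_L,\label{noise}\\
\sum_{s\le T}\chi_s&\le60\Big(\sum_{s\le T}W_s+\lambda_L\Big).\label{count}
\end{align}

Consider first the omniscient attacker. For fixed $v$, the vector $(h_{s,a}(v))_a$ is determined by $\cH_s$ and $\xi_s$, and it has at most one nonzero entry. By Hoeffding's lemma, $\exp(\sum h\epsilon-\frac18\sum h^2)$ is a supermartingale. By the maximal inequality, its exponent ever exceeds $\lambda_L-2$ with probability at most $e^{2-\lambda_L}$. Apply this on a $(1/T)$-net of the unit ball of size at most $(3T)^d$. Replacing $v$ by the nearest net point changes the exponent by at most $5/4$, so \eqref{noise} follows for all $v$.

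For \eqref{count}, a standard exponential variable satisfies $\Prob(\xi\ge u-c)\le e^c\,\Prob(\xi\ge u)$ for all real $u$ and all $c\ge0$. Conditioning on the other coins of layer $j$, this shows that on the true context
\[
\Prob(g_{j,a}\ge-\tau_\ell\mid\cH_s)\le e^{2\tau_\ell/\tau_j}\,\Prob(g_{j,a}\ge\tau_\ell\mid\cH_s).
\]
Different layers use independent coins, and $\sum_{j\le\ell}2\tau_\ell/\tau_j\le8/3$. Hence
\[
\E_s\chi_s\le\sum_a\Prob(M_{\ell,a}(\cA_s)\ge-\tau_\ell\mid\cH_s)\le e^{8/3}\sum_a\Prob(M_{\ell,a}(\cA_s)\ge\tau_\ell\mid\cH_s)\le15\,\E_sW_s .
\]
Since $W_s\in[0,1]$, we have $e^{\chi_s/60-W_s}\le1-W_s/2+\chi_s/30$. The right side has conditional mean at most $1$. So \eqref{count} fails with probability at most $e^{-\lambda_L}$. Over all layers, the claim fails with probability at most $2L(3T)^de^{2-\lambda_L}$. This is at most $1/T$, because $\lambda_L\ge A^2d\log T/4$.

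For the clairvoyant attacker, the snapshots may depend on future randomness. Call the list of times and values of all snapshots of all layers a \emph{schedule}. Each layer takes $O(d\log T)$ snapshots. Each snapshot consists of a time and $O(d^2)$ multiples of $T^{-2}$ of magnitude $O(T)$. So there are $\exp(O(d^3\log^3T))$ possible schedules. For a fixed schedule, $h_{s,a}(v)$, $W_s$ and $\chi_s$ are functions of $\xi_s$ alone, because the true contexts are fixed. The argument above therefore applies to each fixed schedule. Now $\lambda_L\ge A^2d^3\log^3T/4$, so a union bound proves the claim for all schedules, including the realized one.

From here on we assume \eqref{noise}, \eqref{count} and the bound on the coins. The rest of the proof is deterministic.

\textbf{Validity}: We use induction on the round, for all layers with $\lambda_\ell\ge300\Lambda C$ together. These layers form an initial segment of $[L]$, and they are valid initially because $\|\theta\|_{2I_d}\le\sqrt2$. Suppose they are valid in rounds $1,\dots,t$, and one of them, layer $\ell$, takes a snapshot at the end of round $t$. Let $V=V_\ell$ and $\hat\theta=V^{-1}y_\ell$ at that moment. Fix $v$ with $\|v\|_V=1$, so that $\|v\|\le1/\sqrt2$.

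Let $\bar V$ be the snapshot matrix of layer $\ell$ in a round $s\le t$. The map $\Pi_s$ is the projection onto the ball of radius $\Delta_\ell/4$ for the inner product norm $\|\cdot\|_{\bar V^{-1}}$, so it is nonexpansive in that norm. By \eqref{snap}, $I_d\preceq\bar V\preceq V$. Hence $x\mapsto v^T\Pi_s(x)$ is $1$-Lipschitz and at most $\Delta_\ell/4$ in absolute value. Lemma \ref{stable} now gives
\begin{equation}\label{diff}
\sum_{s\le t}\sum_a|\tilde h_{s,a}(v)-h_{s,a}(v)|\le\sum_{s\le t}\Big(\frac{356c_s}{\tau_\ell}\cdot\frac{\Delta_\ell}4+c_s\Big)\le90\Lambda C .
\end{equation}
If $\ell_s=\ell$, then $\tilde h_{s,a_s}(v)=\omega_sv^T\tilde X_s$. All other values of $\tilde h$ vanish. Since $\omega_s\le1$, it follows that $\sum\tilde h^2\le\lambda_\ell\|v\|_V^2=\lambda_\ell$. Since $|h|+|\tilde h|\le1$, inequality \eqref{diff} then gives $\sum h^2\le\lambda_\ell+90\Lambda C$.

By the definition of $\hat\theta$,
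\[
v^TV(\hat\theta-\theta)=-2v^T\theta+\frac1{\lambda_\ell}\sum_{s\le t}\tilde h_{s,a_s}(v)\,(\tilde Y_s-\tilde X_s^T\theta).
\]
The last factor differs from $\epsilon_{s,a_s}$ by at most $c_s$. Using $|\epsilon_{s,a}|\le1$, \eqref{diff} and \eqref{noise}, we get
\[
v^TV(\hat\theta-\theta)\le\sqrt2+\frac1{\lambda_\ell}\Big(C+90\Lambda C+\frac{\lambda_\ell+90\Lambda C}8+\lambda_L\Big)\le\sqrt2+\frac98+\frac{103}{300}<3 .
\]
So $\|\hat\theta-\theta\|_V\le3$. Rounding adds at most $1$, and the new snapshot matrix is at most $V$. The new snapshot is therefore valid.

\textbf{Number of pulls}: Fix such a layer $\ell$. In a round with $\ell_s=\ell$, the determinant of $V_\ell$ is multiplied by
\[
1+\frac{\omega_s}{\lambda_\ell}\|\tilde X_s\|^2_{V_\ell^{-1}}\ge1+\frac{\omega_s\,b_\ell(\tilde X_s)^2}{64\lambda_\ell}\ge1+\frac{\tilde W_s\Delta_\ell^2}{25600\,\lambda_\ell},
\]
where we used \eqref{snap} and then \eqref{stop}. In other rounds $\tilde W_s=0$. Taking logarithms and summing,
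\[
\sum_s\tilde W_s=O(\lambda_\ell\,d\log T/\Delta_\ell^2)=O(\rho\log T/\Delta_\ell).
\]
If $\ell_s=\ell$, then $M_{\ell,a_s}(\tilde\cA_s)\ge0$. By Lemma \ref{stable}, either $\chi_s=1$ or $178c_s>\tau_\ell$. Using \eqref{count} and Lemma \ref{stable} again,
\[
|\{s:\ell_s=\ell\}|\le60\Big(\sum_s\tilde W_s+\frac{356\Lambda C}{\Delta_\ell}+\lambda_L\Big)+\frac{178\Lambda C}{\Delta_\ell}.
\]
This is $O(\rho\log T/\Delta_\ell)$, because $\Lambda C$ and $\lambda_L$ are at most $\lambda_\ell\le\rho$.
\end{proof}

\subsection{Proof of Lemma \ref{gap}}
\begin{proof}
Write $n=\ell_t$. We have $S_{n-1}(\tilde X_t)\ge S^*_{n-1}-19\Delta_n$. This is \eqref{stop} if $n\le L$, and it is immediate if $n=L+1$. By clipping, $S_i-\frac83\Delta_i\le S_{n-1}\le S_i$ pointwise for every $i<n$, whether or not the layers are valid. Hence
\begin{equation}\label{near}
S_i(\tilde X_t)\ge S_i^*-\tfrac83\Delta_i-19\Delta_n\qquad(0\le i<n).
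\end{equation}
For $1\le\ell<n$, take $i=\ell-1$. The loss in \eqref{near} is at most $(\frac{32}3+\frac{19}4)\Delta_\ell<17\Delta_\ell$. So \eqref{pass} gives $b_\ell(\tilde X_t)<\Delta_\ell$.

A valid layer satisfies $0\le x^T\bar\theta_\ell+b_\ell(x)-x^T\theta\le2b_\ell(x)$. Also $0\le S_0(x)-x^T\theta\le2\Delta_0$ on the unit ball. By induction on $\ell\le j$, we get $S_\ell(x)\ge x^T\theta$ on the unit ball, and
\[
S_\ell(\tilde X_t)-\tilde X_t^T\theta\le\max\{2b_\ell(\tilde X_t),\ S_{\ell-1}(\tilde X_t)-\tilde X_t^T\theta-2\Delta_{\ell-1}\}\le2\Delta_\ell .
\]
For $i=j$, the loss in \eqref{near} is at most $(\frac83+\frac{19}4)\Delta_j\le8\Delta_j$. Therefore
\[
\max_a\tilde x_{t,a}^T\theta\le S_j^*\le S_j(\tilde X_t)+8\Delta_j\le\tilde X_t^T\theta+10\Delta_j .
\]
Passing to the true features adds at most $2c_t$.
\end{proof}

\subsection{Proof of Theorem \ref{general}}
\begin{proof}
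By induction on $\ell$, all $f_\ell$ and $S_\ell$ are $1$-Lipschitz with values in $[0,1]$. Moreover $|S_\ell-S_{\ell-1}|\le\Delta_{\ell-1}$ and $|S_\ell-f^*_\ell|\le8\Delta_\ell$. Using the functions held at the start of round $t$, define
\begin{align*}
r_{t,\ell,a}&=|S_\ell(x_{t,a})-f^*_\ell(x_{t,a})|,\\
Z_{t,\ell,a}(\cA,y)&=w_{\ell,a}(\cA)\big[(S_\ell(x_a)-y)^2-(f_\ell^*(x_a)-y)^2\big].
\end{align*}
Let $C_\ell=\E\sum_tc_t\one\{\xi_t\in\{\ell\}\times[K]\}$, so that $\sum_\ell C_\ell\le C$.

\textbf{Error of one layer}: For $w,y\in[0,1]$, the function $u\mapsto e^{-w(u-y)^2/2}$ is concave on $[0,1]$. So the normalizing constant in an update of $p_\ell$ is at most $e^{-w(S_\ell(\tilde X_t)-\tilde Y_t)^2/2}$. The update therefore multiplies $p_\ell(f^*)$ by at least $\exp(Z_{t,\ell,a}(\tilde\cA_t,\tilde Y_t)/2)$. Since $p_\ell(f^*)$ starts at $1/|\cF|$ and never exceeds $1$,
\begin{equation}\label{agg}
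\sum_t\sum_a\one\{\xi_t=(\ell,a)\}\,Z_{t,\ell,a}(\tilde\cA_t,\tilde Y_t)\le2\log|\cF| .
\end{equation}
Suppose $\xi_t=(\ell,a)$. The attack changes the weight by at most $c_t/(5\Delta_\ell)$, and the bracket in $Z$ is at most $16\Delta_\ell$ in absolute value. If the attacked weight is positive, then arm $a$ is pulled and the attack changes the bracket by at most $4c_t$. In either case,
\[
|Z_{t,\ell,a}(\tilde\cA_t,\tilde Y_t)-Z_{t,\ell,a}(\cA_t,Y_{t,a})|\le8c_t .
\]
Pointwise, $f_\ell^*$ is the projection of $f^*$ onto an interval containing $S_\ell$. Thus $(S_\ell-f_\ell^*)(f_\ell^*-f^*)\ge0$, and expanding the bracket gives
\[
\E_tZ_{t,\ell,a}(\cA_t,Y_{t,a})\ge w_{\ell,a}(\cA_t)\,r_{t,\ell,a}^2-2/T .
\]
The coins are independent of $\cH_t$ and the rewards. Taking expectations in \eqref{agg}, we obtain
\begin{equation}\label{layererr}
q_\ell\,\E\sum_t\sum_aw_{\ell,a}(\cA_t)\,r_{t,\ell,a}^2\le2\log(e|\cF|)+8C_\ell .
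\end{equation}

\textbf{Error of the final score}: Fix $k\in\{0,\dots,L\}$ and put
\[
\Gamma_t=\sum_{\ell=1}^k\sum_aw_{\ell,a}(\cA_t)\,r_{t,\ell,a}^2/\Delta_\ell .
\]
Fix an arm $a$, evaluate all functions at $x_{t,a}$, and write $\gamma_a=\gamma_a(\cA_t)$. Let $u_\ell=(|S_\ell-f^*|-\Delta_\ell)_+$, so that $u_0=0$. Since $|f_\ell^*-f^*|=u_{\ell-1}$,
\[
u_\ell\le u_{\ell-1}+(r_{t,\ell,a}-\Delta_\ell)_+\le u_{\ell-1}+r_{t,\ell,a}^2/\Delta_\ell .
\]
Let $j\le k$ be the largest index with $\gamma_a\le10\Delta_j$; the index $0$ always qualifies. Then $w_{\ell,a}(\cA_t)=1$ for $1\le\ell\le j$, so $u_j\le\Gamma_t$. Together with $|S_L-S_j|\le\frac43\Delta_j$, this gives $|S_L-f^*|\le\frac73\Delta_j+\Gamma_t$. If $j<k$, then $\gamma_a>\frac52\Delta_j$. So for every arm,
\[
|S_L(x_{t,a})-f^*(x_{t,a})|\le\gamma_a+3\Delta_k+\Gamma_t .
\]
Apply this to an optimal arm and to $a_t$. The regret of round $t$ is then at most $2\gamma_{a_t}+6\Delta_k+2\Gamma_t+2/T$.

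\textbf{Total regret}: On the attacked context, the pulled arm has $\gamma_{a_t}(\tilde\cA_t)\le20\Delta_\ell$ if layer $\ell$ explores, and $\gamma_{a_t}(\tilde\cA_t)=0$ if no layer does. The attack changes this quantity by at most $2c_t$. Since $q_\ell\Delta_\ell=\rho/(6KT)$, we get $\E\sum_t\gamma_{a_t}\le4L\rho+2C$. Combining this with \eqref{layererr} and $KT\log(e|\cF|)\le\rho^2$,
\[
\E R(T)=O\Big(L\rho+C+\Delta_kT+\frac{KT}\rho\sum_{\ell=1}^kC_\ell\Big).
\]
Taking $k=L$ proves the first claim.

For a coin-blind attacker, $c_t$ is independent of $\xi_t$, so $C_\ell\le Kq_\ell C$. The last term is then $O(KC/\Delta_k)$. We may assume $KC\le T$, since otherwise the claim is trivial. Let $k\le L$ be the largest index with $\Delta_k\ge\sqrt{KC/T}$. Then $C$ and $KC/\Delta_k$ are at most $\sqrt{KCT}$, and $\Delta_kT\le\rho+4\sqrt{KCT}$. This proves the second claim.
\end{proof}

\end{document}
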